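\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{\vert#1\rangle}
\newcommand{\bra}[1]{\langle#1\vert}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Computable entanglement does not attain\\ commuting-operator capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
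Oskouei and Mancini asked whether some capacity changes when the communicating parties are confined to quantum objects that an algorithm can describe. We show that this happens for entanglement-assisted capacities in the commuting-operator model. Call a bipartite system computable if all its correlation functions can be computed; its dimension may be infinite. For every $\epsilon>0$ we construct a finite game that commuting operators win with certainty, and that no computable system wins with probability above $\epsilon$. The oracles that allow one to exceed $\epsilon$ are exactly those that compute a completion of Peano arithmetic.

We then obtain two finite memoryless classical channels with causal state information. In the first, two entangled senders have sum capacity at least two bits, while computable systems give less than any prescribed positive number. In the second, with one sender entangled with the receiver, computable systems miss the capacity by a positive constant. The proof rests on a compression theorem for games that preserves the players' algebras up to ancillas. We derive it from the known quantum soundness of the tensor code test.
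\end{abstract}

\textit{Keywords:} Computability, entanglement-assisted capacity, commuting operators, nonlocal games

\section{Introduction}

A coding theorem asserts that suitable states and measurements exist. It does not say that anyone can write them down. Oskouei and Mancini \cite{OM} examined this point for the quantum capacity, using the algorithmic entropy of G\'acs \cite{Gacs}, and argued that nothing is lost by allowing only algorithmically described states. They ended by asking whether any capacity has an algorithmic version that differs from the standard one.

Much has since been learned about a neighbouring problem, that of computing the \emph{value} of a capacity. This is impossible for channels with memory \cite{EPG}, for certain channels with entangled users \cite{Mestel}, and, by recent work of Xiao \cite{Xiao}, for the quantum capacity of memoryless channels. These results do not settle the question. In those models each code can be approximated by one with algebraic entries, even if nobody can tell how close to optimal it is.

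The situation is less clear when two laboratories are described by commuting algebras of operators, as in quantum field theory. The theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP} shows that such systems cannot always be approximated by finite-dimensional ones. However, an infinite-dimensional system can be perfectly computable. The left and right regular representations of any group with solvable word problem are an example. Lin's theorem $\mathrm{MIP}^{\rm co}=\mathrm{coRE}$ \cite{Lin} implies that no \emph{single} computable system is optimal for all games, and Arulseelan and Manzoor \cite{AM} deduced that locally universal tracial algebras have no computable presentation. These are the closest results we know. They leave open the possibility that every game, and every channel, has nearly optimal computable systems of its own.

Here we exclude that possibility. We construct one game that commuting operators win with certainty, and that \emph{all} computable systems lose with probability at least $1-\epsilon$. Any system that does better encodes a completion of Peano arithmetic. It follows that some tracial algebra embeds in no ultraproduct of computable ones, which strengthens the negative solution of Connes' embedding problem. It also follows that two commuting-operator capacities of finite memoryless channels with state information exceed their algorithmic versions. We define these versions operationally, by restricting the shared system. The choice of model matters: entanglement in a tensor product of Hilbert spaces is free in our algorithmic versions, so it gives no such separation.

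The argument follows the recursive compression method of \cite{NW,MIP,Lin}. The compression theorems in those papers are stated for optimal values over all finite-dimensional, or all commuting, strategies. We need one that holds inside each fixed pair of commuting algebras, even when these have no trace and are not each other's commutants. We therefore prove it, taking the tensor code theorem of \cite{Tensor} as the main outside ingredient. Several ideas are borrowed and are credited where they appear.

Section \ref{sec:pre} fixes the notation and states the results we cite. Section \ref{sec:corr} proves the compression theorem and constructs the game. Section \ref{sec:cap} derives the two capacity separations, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Logarithms are in base 2, except for $\ln$. Implicit constants never depend on the quantum system.

Let $\mathcal K$ be the set of binary strings $\sigma$ such that, for no $e<|\sigma|$, the $e$-th Turing machine on input $e$ outputs $\sigma_e$ within $|\sigma|$ steps. This is an infinite tree, decidable in polynomial time, with no computable infinite path. An oracle $\D$ has \emph{PA degree} if it computes an infinite path of $\mathcal K$. Equivalently, it computes a complete consistent extension of Peano arithmetic. Such an oracle computes a point of every nonempty effectively closed subset of $[-1,1]^{\mathbb N}$ \cite{JS,DH}. The halting problem has PA degree.

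\begin{defn}
A \emph{system} $\Sy=(\HH,\A,\B)$ is a separable Hilbert space with two commuting von Neumann algebras. It is \emph{$\D$-computable} if there are sequences of contractions generating $\A$ and $\B$, and vectors $\psi_i$ with dense span, such that $\D$ computes $\langle\psi_i,w\psi_j\rangle$ to any precision, uniformly in $i,j$ and in the word $w$ in the generators and their adjoints. It is \emph{computable} if no oracle is needed.
\end{defn}

Alice and Bob may always add separable ancillas $K,K'$, which replace their algebras by $\A\bar\otimes B(K)$ and $\B\bar\otimes B(K')$. They may share \emph{any} unit vector $\psi$ of $\HH\otimes K\otimes K'$ and use \emph{any} measurements (POVMs) in these algebras. Thus the trivial system already supports every tensor-product strategy. A strategy whose own mixed moments are computable is supported by a computable system, by the GNS construction.

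For measurements $A$ of Alice and $B$ of Bob with the same outcomes, let $\err(A,B)=1-\sum_c\langle\psi,A_cB_c\psi\rangle$. This is the probability that they disagree. So it does not increase when one function is applied to both outcomes, and it obeys the union bound for outcomes that are pairs. By Naimark's theorem we may assume that measurements are projective (PVMs). Then
\begin{equation}\label{eq:err}
2\err(A,B)=\sum_c\|(A_c-B_c)\psi\|^2 .
\end{equation}
Consequently, for arbitrary POVMs,
\begin{equation}\label{eq:chain}
\err(A,\tilde B)\le 3\big[\err(A,B)+\err(\tilde A,B)+\err(\tilde A,\tilde B)\big].
\end{equation}

We use the conditionally linear questions of \cite{MIP}. A \emph{chain of depth $k$} on $\Lambda=\F_2^r$ is a sequence of partitions $\PP_0=\{\Lambda\},\PP_1,\dots,\PP_k$ in which each cell of $\PP_{j-1}$ is cut into the cosets of a single subspace. The subspace may depend on the cell. We write $\PP(z)$ for the cell containing $z$.

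\begin{defn}
A \emph{game} $G$ consists of two chains $(\PP_{i,j})_{j\le3}$, $i=0,1$, an answer length $\ell$, and two \emph{read-outs} $\pi_i(z,a)$. The referee draws a uniform seed $z\in\Lambda$ and sends the cell $\PP_{i,3}(z)$ to player $i$. The answers $a_0,a_1\in\{0,1\}^\ell$ win if $\pi_0(z,a_0)=\pi_1(z,a_1)$. The supremum of the winning probabilities over the system $\Sy$ is $\omega_\Sy(G)$.
\end{defn}

A program \emph{describes $G$ within time $N$} if it answers each of the following requests in $N$ steps: print $r,\ell$ in unary; print a basis for the direction of $\PP_{i,j}(z)$; evaluate a read-out.

A \emph{tracial algebra} $(\M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. A \emph{perfect tracial strategy} assigns a PVM in $\M$ to each player and question so that, for every $z$, the two PVMs obtained by applying the read-outs coincide. Acting on $L^2(\M)$ from the left and from the right, with the vector $1$, these PVMs win with certainty. If $\M$ is a matrix algebra we speak of a \emph{perfect matrix strategy}.

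A \emph{typed game} has $T$ types, an inner seed $z$, a chain of depth 2 for each type, and read-outs $\pi_{t,t'}(z,a)$ with $\pi_{t,t}(z,a)=a$. The players receive independent uniform types $t,t'$, each with the corresponding cell of $z$. They win if $\pi_{t,t'}(z,a_0)=\pi_{t',t}(z,a_1)$. We list only the pairs of distinct types that are compared; the others have equal constant read-outs. A type is \emph{blind} if its partition is trivial. We add blind types, at least one, to make $T$ a power of two. A typed game is then a game. If it is lost with probability $\delta$, the failure probabilities of all its comparisons sum to $T^2\delta$.

\bigskip

Let $\F$ be a finite field of characteristic two, and let $y,w\in\F^m$ be uniform. Let $w^{(j)}$ be $w$ with its first $j-1$ coordinates set to zero. The \emph{low-degree questions} are the point $y$ and, for $1\le j\le m$, the line through $y$ along the $j$-th axis and the unordered pair $\{y,y+w^{(j)}\}$. The answer is an $\F^K$-valued function on the point, line or pair. On a line it must be a polynomial of degree at most $d$. Each line or pair answer is compared with the point answer at $y$. In a tracial algebra, PVMs $P,Q$ are said to disagree with probability $1-\sum_c\tau(P_cQ_c)$.

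\begin{thm}[Ji, Natarajan, Vidick, Wright and Yuen \cite{Tensor}]\label{th:tensor}
There is a polynomial $p=p(m,d,1/\eta)$ with the following property. Suppose that $|\F|\ge p$, and that PVMs for the low-degree questions in a tracial algebra $\M$ fail each comparison with probability at most $1/p$. Then $\M$ contains a PVM whose outcomes are polynomials $g:\F^m\to\F^K$ of individual degree at most $d$, such that $g(y)$ disagrees with the point answer with probability at most $\eta$.
\end{thm}

This is their soundness theorem for synchronous strategies, applied to the Reed--Solomon code with evaluation set $\F$ over the extension field of degree $K$. The pairs implement their subcube commutation test.

\begin{thm}[\cite{MdlS,dlS2}]\label{th:facts}
(a) Let $\varphi$ be a normal state on a von Neumann algebra $\N$. There are a tracial algebra $(\M,\tau)$ and a unital completely positive map $\iota:\N\to\M$ with $\tau\circ\iota=\varphi$ such that, for every self-adjoint unitary $u\in\N$,
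\[
1-\tau(\iota(u)^2)\le\|\varphi-\varphi(u\,\cdot\,u)\|^{1/2}.
\]
(b) If a POVM $E$ in a tracial algebra satisfies $\sum_c\tau(E_c^2)>1-\eta$, the algebra contains a PVM $P$ with $\sum_c\|E_c-P_c\|_2^2<9\eta$.
\end{thm}

To obtain (a) in this form, let $\xi\in L^2(\N)_+$ represent $\varphi$, and take $q=1_{(1,\infty)}(\xi)$ in the continuous core. The canonical trace satisfies $\tau(qx)=\varphi(x)$. Put $\iota(x)=qxq$, with values in the corner cut out by $q$. The type III version of Connes' inequality \cite{MdlS} gives
\[
2-2\tau(\iota(u)^2)=\|q-uqu\|_2^2\le\|\xi-u\xi u\|_2\,\|\xi+u\xi u\|_2 ,
\]
and the Powers--St\o rmer inequality bounds the right side.

\section{Algorithmic Quantum Correlations}\label{sec:corr}

We begin with the two facts about computability that the construction uses.

\begin{lem}\label{lem:ce}
(a) If $\Sy$ is $\D$-computable, then $\D$ enumerates the pairs $(G,q)$, $q\in\mathbb Q$, with $\omega_\Sy(G)>q$.

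(b) There is a procedure {\sc Refute} that halts on $G$ exactly when $G$ has no perfect tracial strategy. If $G$ has one and $\D$ has PA degree, it has one whose system is $\D$-computable.
\end{lem}

\begin{proof}
(a) At an arbitrarily small loss the ancillas are finite-dimensional. Given a POVM $(A_a)_{a\ge1}$, put $W=\sum_a A_a^{1/2}\otimes\ket a\bra0$ and $H=\frac\pi2(W+W^*)$. The POVM is implemented by preparing an ancilla in $\ket0$, applying $e^{iH}$, and measuring the ancilla. By Kaplansky's theorem, $H$ is a bounded strong limit of self-adjoint matrices of $*$-polynomials in the generators over $\mathbb Q[i]$. Approximate the vector by rational combinations as well. This gives an effective list of genuine strategies whose values have supremum $\omega_\Sy(G)$. Their values are $\D$-computable from the exponential series.

(b) Take the free product of one copy of the group $\F_2^\ell$ for each player and question. By the GNS construction, perfect tracial strategies correspond to normalized, conjugation-invariant, positive definite functions on this group with winning probability one. These conditions form an effective list of rational linear inequalities on the real and imaginary parts, a point of $[-1,1]^{\mathbb N}$. By compactness there is no solution exactly when some finite sublist has none, which is decidable. If there is a solution, $\D$ computes one. It gives all inner products between group elements in $L^2(\M)$.
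\end{proof}

Next we transform games in four steps. The first shortens the questions. It combines the introspection of \cite{NW,MIP} with de la Salle's spectral gap test \cite{dlS1}.

\begin{lem}\label{lem:int}
Let $G$ be described within time $2^n$ by a program of length at most $n$. There is a typed game $G^{\rm int}$ with $32$ types and an inner seed of $4n+4$ bits, in which six fixed types see the inner seed and the others are blind. Its read-outs are computable in time $2^{O(n)}$. If $G$ has a perfect matrix strategy, so does $G^{\rm int}$. For every system,
\[
1-\omega_\Sy(G)=O\Big(\sqrt{1-\omega_\Sy(G^{\rm int})}\Big).
\]
\end{lem}

\begin{proof}
\emph{Construction.} For uniform $s,t\in\F_{2^{n+1}}$, the vector $\alpha=(\operatorname{tr}(s^jt))_{j<r}\in\Lambda$ satisfies $0\le\E(-1)^{\alpha\cdot v}\le\frac12$ for all $v\ne0$ \cite{AGHP}. Indeed, the polynomial $\sum_jv_js^j$ has fewer than $2^n$ roots. The inner seed specifies two independent such vectors $\alpha,\beta$.

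Two blind types $X,Z$ answer with vectors $x,z\in\Lambda$. The six types that see the seed fill the rows and columns of a $3\times3$ square of bits, and are compared on common entries. Each gives two bits. The last bit is determined by a parity, which is $\alpha\cdot\beta$ for the third column and $0$ otherwise. Entry $(1,1)$ of the first row is compared with $\alpha\cdot x$, and entry $(2,2)$ of the second row with $\beta\cdot z$.

For $i=0,1$ and $1\le j\le3$, a blind type $(i,j)$ answers with a cell $C$ of $\PP_{i,j}$ and a character $\chi$ of its direction $W$. Each is specified by an element of $\Lambda$. We regard $X$ as the type $(i,0)$. Type $(i,j)$ is compared with $Z$ on the cell $C$. It is compared with $(i,j-1)$ on the cell of $\PP_{i,j-1}$, which determines $W$, and on the restriction of the character to $W$.

Type $(i,3)$ also gives an answer $a$ for $G$. A blind type $(i,*)$ gives a pair $(z,a)$. It is compared with $Z$ on $z$ and with $(i,3)$ on $a$. Finally, $(0,*)$ and $(1,*)$ are compared on $\pi_i(z,a)$. Gaussian elimination gives the time bound.

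\emph{Completeness.} On $\ell^2(\Lambda)$ let $\hat X(\alpha)\ket z=\ket{z+\alpha}$ and $\hat Z(\beta)\ket z=(-1)^{\beta\cdot z}\ket z$. Let $\Pi_C$ project on $\ell^2(C)$. The \emph{ideal} measurement of type $Z$ is the standard basis, and that of type $(i,j)$ consists of the real rank-one projections
\[
\hat Q_{C,\chi}=\Pi_C\,|W|^{-1}\sum_{w\in W}\chi(w)\hat X(w).
\]
These pass their comparisons. Obtain $a$ by applying, on a second tensor factor, the perfect strategy for the cell just found. With $A=\hat X(\alpha)$ and $B=\hat Z(\beta)$, fill the square with the observables
\[
\begin{pmatrix}A&P&AP\\ Q&B&BQ\\ AQ&BP&ABQP\end{pmatrix}.
\]
Here $P=Q=1$ if $\alpha\cdot\beta=0$. Otherwise they are anticommuting Pauli matrices on an extra qubit, as in the Mermin--Peres square.

\emph{Soundness.} Take a projective strategy that loses with probability $\delta$. Primes mark Bob's operators. We write $\approx$ when the squared distance of two vectors, summed over outcome indices and averaged over random parameters, is $O(\delta)$.

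Put $X(\alpha)=\sum_x(-1)^{\alpha\cdot x}X_x$, and define $Z(\beta)$ likewise. These are representations of $\Lambda$. The equal-type comparisons give $X(\alpha)\psi\approx X'(\alpha)\psi$ and $Z(\beta)\psi\approx Z'(\beta)\psi$ for \emph{every} $\alpha,\beta$. On average they give the same for the observables $O_{ab}$ of the square. Hence a relation that holds approximately on $\psi$ may be used inside a word of bounded length: move the letters on its right to Bob, apply it, and move them back. Computing $O_{33}$ from the third row and from the third column gives
\[
O_{21}O_{11}O_{22}O_{12}\psi\approx(-1)^{\alpha\cdot\beta}O_{21}O_{22}O_{11}O_{12}\psi .
\]
Therefore
\begin{equation}\label{eq:weyl}
X(\alpha)Z(\beta)\psi\approx(-1)^{\alpha\cdot\beta}Z(\beta)X(\alpha)\psi .
\end{equation}
For a unitary representation $U$ of $\Lambda$, decomposition into characters shows that the uniform mean of $\|U_\alpha\xi-\xi\|^2$ is at most twice its mean for our distribution of $\alpha$. Apply this to $U_\alpha=(-1)^{\alpha\cdot\beta}X(\alpha)X'(\alpha)$ and $\xi=Z(\beta)\psi$, and then exchange the roles of $X$ and $Z$. Thus \eqref{eq:weyl} holds for uniform $\alpha,\beta$. It holds for Bob too.

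Let Alice apply the isometry
\[
J=|\Lambda|^{-1}\sum_{\alpha,\beta}Z(\beta)X(\alpha)\otimes\ket{\alpha,\beta},
\]
and transport her measurements along it. Bob does the same. The ancilla operators
\[
\ket{\alpha,\beta}\mapsto\ket{\alpha+\gamma,\beta},\qquad
\ket{\alpha,\beta}\mapsto(-1)^{\alpha\cdot\gamma}\ket{\alpha,\beta+\gamma}
\]
satisfy the Pauli relations exactly. So they are $\hat X(\gamma)$ and $\hat Z(\gamma)$ on a tensor factor $\ell^2(\Lambda)$ of the ancilla. We have $\hat X(\gamma)J=JX(\gamma)$, and \eqref{eq:weyl} gives $\hat Z(\gamma)J\psi\approx JZ(\gamma)\psi$ for uniform $\gamma$.

By Parseval's identity and \eqref{eq:err}, each player's ideal $X$ and $Z$ measurements agree with the other's actual and ideal ones, up to error $O(\delta)$. The projections on agreement of the ideal $X$ and of the ideal $Z$ outcomes commute. Their product projects on $\Phi=|\Lambda|^{-1/2}\sum_z\ket{z,z}$. We may therefore replace the shared vector by $\Psi=\Phi\otimes\psi_1$, and all errors remain $O(\delta)$.

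On $\Psi$ the two players' ideal measurements agree exactly. The pair $(C,\chi)$ of type $(i,j)$ is determined by the two read-outs compared with $Z$ and with $(i,j-1)$. Induction on $j$, with \eqref{eq:chain} and the union bound, shows that it agrees with the other player's ideal measurement up to error $O(\delta)$.

Consider Alice's measurement of type $(0,3)$ or $(0,*)$. Let $A_a$ be its marginal on $a$. Attach independent random signs to the values of the remaining outcome, $(C,\chi)$ or $z$. This gives an observable $U$ commuting with $A_a$, and an ideal observable $\hat U$ with $U\Psi\approx\hat U\Psi$. Let $B_a$ be the marginal on $a$ of Bob's type $(0,*)$. Then
\[
A_a\hat U\Psi\approx UA_a\Psi\approx B_aU\Psi\approx\hat UB_a\Psi\approx\hat UA_a\Psi .
\]
Averaging over the signs gives $\mathsf E(A_a)\Psi\approx A_a\Psi$, where $\mathsf E$ is the pinching by the ideal measurement. Call it $\mathsf E_Q$ for type $(0,3)$ and $\mathsf E_Z$ for type $(0,*)$.

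Both pinchings contract the seminorm $Y\mapsto\|Y\Psi\|$ on Alice's algebra, because $\hat U\Psi=\hat U'\Psi$. Both marginals satisfy $A_a\Psi\approx B_a\Psi$. Hence $\mathsf E_Z\mathsf E_Q(A_a)\Psi\approx B_a\Psi$. Since $\mathsf E_Z(\hat Q_{C,\chi})=\Pi_C/|C|$,
\[
\mathsf E_Z\mathsf E_Q(A_a)=\sum_{C\in\PP_{0,3}}\Pi_C\otimes F^C_a
\]
for POVMs $F^C$ in the rest of Alice's algebra. By Cauchy--Schwarz and the union bound, the POVM $\ket z\bra z\otimes F_a^{\PP_{0,3}(z)}$ agrees with Bob's type $(0,*)$ up to error $O(\sqrt\delta)$.

In the same way Bob has a POVM $\ket z\bra z\otimes F_a'^{\,\PP_{1,3}(z)}$ that agrees with Alice's type $(1,*)$. By \eqref{eq:chain}, the read-outs of these two POVMs differ with probability $O(\sqrt\delta)$. This is exactly the probability that $(\psi_1,F,F')$ loses $G$.
\end{proof}

The second step offers a choice. Let $G_0,G_1$ be typed games with the same $T$ types and partitions. In $G_0\vee G_1$, every answer begins with an extra bit $b$. Each read-out consists of $b$ and the read-out of $G_b$.

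\begin{lem}\label{lem:or}
If $G_0$ or $G_1$ has a perfect matrix strategy, so does $G_0\vee G_1$. For every system,
\[
\min_b\,(1-\omega_\Sy(G_b))=O\big(T(1-\omega_\Sy(G_0\vee G_1))\big).
\]
\end{lem}

\begin{proof}
The first claim is clear. Take a projective strategy that loses with probability $\delta$. Let $E_b$ be Bob's projection on the bit $b$ for a fixed blind type, and choose $b$ with $\|E_b\psi\|^2\ge\frac12$. Let $A_b,B_b$ be the corresponding projections for the questions actually asked. Let $L$ project on the answers that lose $G_b$ once the first bits are deleted. Then
\[
\E\|E_b\psi-A_b\psi\|^2\le T\delta,\quad
\E\|A_b\psi-A_bB_b\psi\|^2\le\delta,\quad
\E\|LA_bB_b\psi\|^2\le\delta .
\]
So the vector $E_b\psi/\|E_b\psi\|$ loses $G_b$ with probability $O(T\delta)$.
\end{proof}

The third step shortens the answers. It needs a form of Theorem \ref{th:tensor} that places the polynomial measurement in the player's own algebra. The passage through a trace follows \cite{Vidick,MdlS}. To return to Alice's algebra, we apply it to her commutant.

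\begin{lem}\label{lem:ld}
There is a polynomial $p=p(m,d,1/\eta)$ with the following property. Suppose that $|\F|\ge p$, and that a strategy over any system fails each low-degree comparison, including the equal-type ones, with probability at most $1/p$. Then each player has a POVM with outcomes $g$ of individual degree at most $d$, such that $g(y)$ disagrees with the other player's point answer with probability at most $\eta$.
\end{lem}

\begin{proof}
Assume the strategy is projective, include the ancillas in $\A$ and $\B$, and put $\delta=1/p$. Apply Theorem \ref{th:facts}(a) to $\N=\A'\supset\B$ and the state $\varphi$ given by $\psi$.

Let $A,B$ be the two players' PVMs for the same question. Attach the same independent random signs to their outcomes, obtaining observables $u_A,u_B$. The vector $u_A\psi$ also gives the state $\varphi$ on $\N$, so
\[
\|\varphi-\varphi(u_B\,\cdot\,u_B)\|\le2\|(u_A-u_B)\psi\| .
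\]
Averaging over the signs yields $1-\sum_c\tau(\iota(B_c)^2)\le2\err(A,B)^{1/4}$. By Theorem \ref{th:facts}(b), there is a PVM $P$ in $\M$ with
\[
1-\sum_c\tau(P_c\,\iota(B_c))=O(\err(A,B)^{1/4}).
\]
The left side does not increase when a read-out is applied, and it bounds $\frac12\sum_c\|P_c-\iota(B_c)\|_2^2$.

Let $B,\tilde B$ be Bob's PVMs for two compared read-outs. Both agree with one measurement of Alice, so $\E\sum_c\|(B_c-\tilde B_c)\psi\|^2=O(\delta)$. The Schwarz inequality gives $\|\iota(x)\|_2\le\|x\psi\|$. Thus the PVMs $P$ fail each comparison in $\M$ with probability $O(\delta^{1/4})$. For a suitable $p$, Theorem \ref{th:tensor} gives a PVM $(R_g)$ in $\M$ such that
\[
\E_y\sum_g\tau\big(R_g\,\iota(B^y_{g(y)})\big)\ge1-\eta ,
\]
where $B^y$ is Bob's point measurement.

The functionals $x\mapsto\tau(R_g\iota(x))$ on $\N$ are positive and sum to $\varphi$. By the commutant Radon--Nikodym theorem they equal $\langle\psi,E_gx\psi\rangle$, for positive $E_g\in\N'=\A$ whose sum is the projection on $\overline{\N\psi}$. Add the complementary projection to one $E_g$. This is Alice's POVM, and Bob's is obtained symmetrically.
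\end{proof}

We use the arithmetization of \cite{BFL}, with the decoupled tables of \cite{MIP}.

\begin{lem}\label{lem:ar}
Let $G=G_0^{\rm int}\vee G_1^{\rm int}$, with $G_0,G_1$ as in Lemma \ref{lem:int}. There is a typed game $G^{\rm ar}$ with $\poly(n)$ types, described within time $\poly(n)$ uniformly in $n$ and the two programs. If $G$ has a perfect matrix strategy, so does $G^{\rm ar}$. For each constant $c>0$ there is a polynomial $p$ such that, for all large $n$ and every system,
\[
\omega_\Sy(G)\le1-c\quad\Longrightarrow\quad\omega_\Sy(G^{\rm ar})\le1-1/p(n).
\]
\end{lem}

\begin{proof}
\emph{Construction.} Fix an inner seed $z$ of $G$ and an ordered pair of types $e=(t,t')$. Pad answers and read-outs to a fixed length. The Cook--Levin construction computes $\pi_e(z,\cdot)$ by a circuit of fan-in two with at most $2^s$ gates, where $s=O(n)$, whose wiring is computable in time $\poly(n)$.

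Consider five tables $f_k:\{0,1\}^s\to\{0,1\}$. Call them \emph{correct} if $f_3=f_4=f_5$ lists the gate values of a computation whose input is the beginning of $f_1$ and whose output is the beginning of $f_2$. Incorrectness is always witnessed by one entry $f_k(y^k)=b_k$ of each table. Witnesses are recognized in time $\poly(n)$. Introducing variables for the steps of this recognition, we obtain a formula $\theta_{z,e}$ of size $\poly(n)$ in variables
\[
y=(y^1,\dots,y^5,b_1,\dots,b_5,\dots)\in\{0,1\}^m .
\]
The tables are correct exactly when no $y$ with $\theta_{z,e}(y)=1$ has $f_k(y^k)=b_k$ for all $k$. We take $m$ to depend only on $n$.

Let $\F=\F_{2^n}$, which is constructible in polynomial time \cite{Shoup}. Arithmetize $\theta_{z,e}$ over $\F$, and let $d=\poly(n)$ exceed its degree by at least $5$. Consider the equation
\begin{equation}\label{eq:pcp}
\theta_{z,e}(y)\prod_{k=1}^5(g_k+b_k+1)=\sum_{j=1}^my_j(y_j+1)h_j .
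\end{equation}
If $g_k(y^k)$ are the multilinear extensions of correct tables, the left side vanishes on the Boolean cube. Division then gives polynomials $h_j$ of individual degree at most $d$ that satisfy \eqref{eq:pcp} identically. Conversely, suppose that \eqref{eq:pcp} is an identity and that each $g_k$ depends only on $y^k$. Then the tables defined by $f_k=1\Leftrightarrow g_k=1$ are correct. We call this operation \emph{decoding}, and extend it to arbitrary $g_k$ by setting the other variables to zero.

The inner seed of $G^{\rm ar}$ is $(z,y,w)$ with $y,w\in\F^m$. For each $e$ there are types that see $z$ and a low-degree question. Their answers take values $(g_1,\dots,g_5,h_1,\dots,h_m)\in\F^{m+5}$. A comparison with a blind type requires the point answer to satisfy \eqref{eq:pcp}.

The component $g_k$ of the point answer is also compared with the answer of a \emph{block} type. For $k=1$ this type depends only on $t$, and sees $y^1$ and the part of $z$ that $t$ sees. For $k=2$ it depends only on the set $\{t,t'\}$, and sees $(z,y^2)$. For $k\ge3$ it depends on $e$, and sees $(z,y^k)$. All questions are linear functions of the seed except the pairs. These have depth 2: first reveal $(z,w^{(j)})$, then $y$ modulo $w^{(j)}$.

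\emph{Completeness.} Use the perfect strategy for type $t$ to obtain $a$, and answer according to the polynomials above. The tables $f_1,f_2$ are padded with zeros. The second block type measures the common read-out of $t$ and $t'$.

\emph{Soundness.} Fix a small constant $\eta$. Suppose the strategy loses with a sufficiently small inverse-polynomial probability. By Markov's inequality, Lemma \ref{lem:ld} applies to every $e$, for all but a fraction $\eta$ of the seeds $z$. It gives POVMs $E^{z,e}$ for Alice and $E'^{\,z,e}$ for Bob. For the remaining seeds choose them arbitrarily.

Below, ``usually'' means with probability $1-O(\eta)$. For large $n$, a nonzero polynomial of degree $\poly(n)$ is nonzero on at least half of all points. So a polynomial equation that usually holds at an independent random point usually holds identically.

The outcome of $E^{z,e}$, evaluated at $y$, usually equals Bob's point answer. Hence it usually satisfies \eqref{eq:pcp} identically. By \eqref{eq:chain}, $g_k(y)$ usually equals Bob's block answer. Resampling the coordinates outside $y^k$ leaves that question unchanged, so $g_k$ usually depends only on $y^k$. Therefore the strings $a,v$ decoded from $g_1,g_2$ usually satisfy $v=\pi_e(z,a)$. The same holds for Bob.

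Suppose $(z,e)$ and $(\tilde z,\tilde e)$ lead to the same $k$-th block question, with $z$ and $\tilde z$ each uniform. By \eqref{eq:chain}, the polynomials $g_k$ from $E^{z,e}$ and $E'^{\,\tilde z,\tilde e}$ usually agree at $y$. Hence they are usually equal.

Now play $G$ as follows. On type $t$, choose $\tilde z$ uniformly among the seeds compatible with the question, apply the POVM for $(\tilde z,(t,t))$, and decode $g_1$. For types $t,t'$, consider these four strings:
\begin{enumerate}
\item Alice's read-out;
\item the string decoded from $g_2$ in $E'^{\,z,(t,t')}$;
\item the string decoded from $g_2$ in $E^{z,(t',t)}$;
\item Bob's read-out.
\end{enumerate}
Consecutive ones usually agree, by the preceding two paragraphs. By \eqref{eq:chain}, $G$ is lost with probability $O(\eta)$. This is less than $c$ for small $\eta$.
\end{proof}

The fourth step restores the gap. Let $G^k$ consist of $k$ independent simultaneous copies of $G$, all of which must be won. It is again a game, and tensor powers of perfect matrix strategies are perfect. A blind type serves as an anchor in the sense of \cite{BVY}. The resolvent dilation below, with its entropy inequality, is taken from the work on parallel repetition in \cite{OAI}; we include its short proof.

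\begin{lem}\label{lem:rep}
Let $G$ have $T$ types and answer length $\ell\ge1$, and let $0<\epsilon,\delta\le1$. If $\omega_\Sy(G)\le1-\delta$ and $k\ge6000\,T\ell/(\epsilon\delta)^2$, then $\omega_\Sy(G^k)\le\epsilon$.
\end{lem}

\begin{proof}
For $0\le F\le1$ define $\Gamma(F):\HH\to\HH\otimes L^2(0,\infty)$ by
\[
(\Gamma(F)\xi)(u)=F(F+u)^{-1}\xi .
\]
Then $\Gamma(F)^*\Gamma(F)=F$. If $F$ is random with mean $\bar F$, then
\begin{equation}\label{eq:res}
\E\|(\Gamma(F)-\Gamma(\bar F))\psi\|^2\le\langle\psi,(\E[F\ln F]-\bar F\ln\bar F)\psi\rangle .
\end{equation}
Indeed, put $R=(F+u)^{-1}$, $\bar R=(\bar F+u)^{-1}$ and $\Delta=F-\bar F$. We have $FR-\bar F\bar R=uR\Delta\bar R$. Since $uR\le1$, its square is at most
\[
u\bar R\Delta R\Delta\bar R=u(R-\bar R+\bar R\Delta\bar R).
\]
Taking the mean and integrating over $u$ gives \eqref{eq:res}.

Suppose a strategy wins $G^k$ with probability above $\epsilon$, and put $\eta=\epsilon\delta/17$. There is a set $C$ of at most $1/\eta$ copies such that
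\[
\Pr[\text{win all of }C,\ \text{lose }j]\le\eta\qquad(j\notin C).
\]
To find it, keep adding a copy that violates this bound. Each addition lowers the probability of winning $C$ by more than $\eta$. Number the other copies $1,\dots,k'$, and call their questions $x_j,y_j$.

Let $A_a,B_b$ be the POVMs for the answers on $C$. Always conditioning on the seeds of $C$, put
\[
A^j_a=\E[A_a\mid x_{\le j},\ \text{all }y],\qquad
B^j_b=\E[B_b\mid \text{all }x,\ y_{\ge j}].
\]
These are martingales, the second in decreasing $j$. For any POVM with $N$ outcomes, $\sum_a\langle\psi,A_a\ln A_a\,\psi\rangle$ lies in $[-\ln N,0]$. So \eqref{eq:res} telescopes, and there is a $j$ with
\begin{multline*}
\E\sum_a\|(\Gamma(A^j_a)-\Gamma(A^{j-1}_a))\psi\|^2\\
+\E\sum_b\|(\Gamma(B^j_b)-\Gamma(B^{j+1}_b))\psi\|^2\le\kappa:=\frac{2\ell}{\eta k'} .
\end{multline*}

Let $\zeta$ consist of the seeds of $C$, $x_{<j}$ and $y_{>j}$. It is independent of the seed of copy $j$. Write $x=x_j$ and $y=y_j$. Given $\zeta$, the POVMs $A^j,B^{j+1}$ depend only on $x$, and $A^{j-1},B^j$ only on $y$. Using separate ancillas for the players, set
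\[
\phi(A,B)=\sum_{(a,b)\text{ winning }C}\ket a\ket b\otimes\Gamma(A_a)\Gamma(B_b)\psi .
\]
Put $\phi_{xy}=\phi(A^j,B^j)$, $\phi'_x=\phi(A^j,B^{j+1})$ and $\phi''_y=\phi(A^{j-1},B^j)$. Both $\phi'_x$ and $\phi''_y$ are within mean squared distance $\kappa$ of $\phi_{xy}$.

Bob receives a given blind question $\perp$ with probability $1/T$, independently of $x$. Passing from $\phi_{xy}$ through $\phi'_x$ and $\phi_{x\perp}$ to $\phi''_\perp$, we get
\[
\E\|\phi_{xy}-\phi''_\perp\|^2\le9T\kappa\le\eta .
\]

Refine $A^j_a$ to $A^j_{a,a'}$ by including the answer $a'$ on copy $j$. By polar decomposition, Alice's enlarged algebra contains POVMs $E^a$, depending on $(\zeta,x)$, with $\Gamma(A^j_a)^*E^a_{a'}\Gamma(A^j_a)=A^j_{a,a'}$. Let her read $a$ from her ancilla and apply $E^a$. Bob does likewise.

Given $\zeta$ and the seed of copy $j$, the two players' lists of questions are independent. So the mean weight of losing answers in $\phi_{xy}$ is $\Pr[\text{win }C,\text{ lose }j]\le\eta$. Also $\E\|\phi_{xy}\|^2\ge\epsilon$. For $\phi''_\perp$ the mean losing weight is therefore at most $4\eta$, and the mean squared norm is at least $\epsilon/2-\eta\ge\epsilon/4$. This vector depends only on $\zeta$. Fixing the best $\zeta$ gives a strategy over $\Sy$ that loses $G$ with probability at most $16\eta/\epsilon<\delta$, a contradiction.
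\end{proof}

\begin{thm}\label{th:comp}
Fix a rational $0<\epsilon\le\frac12$. There is an algorithm that, given $n$ and programs $P_0,P_1$ of length at most $n$, describes a game ${\rm Comp}(n,P_0,P_1)$ within time $\poly(n)$. If $n$ is large enough and the programs describe games $G_0,G_1$ within time $2^n$, then:

(i) if $G_0$ or $G_1$ has a perfect matrix strategy, so does ${\rm Comp}(n,P_0,P_1)$;

(ii) for every system with $\omega_\Sy(G_0),\omega_\Sy(G_1)\le\frac12$, we have
\[
\omega_\Sy({\rm Comp}(n,P_0,P_1))\le\epsilon .
\]
\end{thm}

\begin{proof}
Take $((G_0^{\rm int}\vee G_1^{\rm int})^{\rm ar})^k$ with $k$ a sufficiently large polynomial in $n$, and apply Lemmas \ref{lem:int}, \ref{lem:or}, \ref{lem:ar} and \ref{lem:rep}. The programs, stopped after $2^n$ steps, enter only through the formulas $\theta_{z,e}$. So the output is a game, and obeys the time bound, whatever the programs are.
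\end{proof}

We can now prove the main result. The device of letting a game search for its own refutation is used by Lin \cite{Lin}. We combine it with a recursion that branches along $\mathcal K$.

\begin{thm}\label{th:main}
For every $\epsilon>0$ there is a game $G$ with a perfect tracial strategy such that the following are equivalent for every oracle $\D$:

(a) $\D$ has PA degree;

(b) some $\D$-computable system wins $G$ with probability one;

(c) some $\D$-computable system wins $G$ with probability greater than $\epsilon$.

\noindent In particular, $\omega_\Sy(G)\le\epsilon$ for every computable system.
\end{thm}

\begin{proof}
We may assume that $\epsilon\le\frac12$ is rational. By the recursion theorem there is one program which, with parameters $\nu\in\mathbb N$ and $\sigma\in\{0,1\}^*$, describes the following game $G_\sigma$. Write $P_\sigma$ for the program with these parameters attached.
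\begin{enumerate}
\item If $\sigma\notin\mathcal K$, then $G_\sigma$ is a fixed game that is always lost.
\item Otherwise, simulate for $|\sigma|$ steps the procedure that tabulates $G_\emptyset$ and runs {\sc Refute} on it. If it halts, then $G_\sigma$ is a fixed game that is always won.
\item Otherwise $G_\sigma={\rm Comp}(\nu+|\sigma|,P_{\sigma0},P_{\sigma1})$.
\end{enumerate}
The program $P_\sigma$ has length $|\sigma|+O(\log\nu)$ and runs in time $\poly(\nu+|\sigma|)$. Fix $\nu$ so large that Theorem \ref{th:comp} applies in every instance of case 3. Put $G=G_\emptyset$.

Suppose the procedure in case 2 halts, after exactly $j$ steps. Choose $\sigma\in\mathcal K$ of length $j$. Then $G_\sigma$ has a perfect matrix strategy, and all proper prefixes of $\sigma$ fall under case 3. By Theorem \ref{th:comp}(i), $G$ has a perfect matrix strategy. This contradicts the correctness of {\sc Refute}. So the procedure never halts, case 2 never occurs, and $G$ has a perfect tracial strategy. Lemma \ref{lem:ce}(b) now gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear.

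Let $\Sy$ witness (c). The set
\[
Y=\{\sigma:\omega_\Sy(G_\sigma)>\epsilon\}
\]
contains the empty string and is contained in $\mathcal K$. By Theorem \ref{th:comp}(ii), each member of $Y$ has a child in $Y$. By Lemma \ref{lem:ce}(a), $\D$ enumerates $Y$. Start at the root and always move to the first child that appears in the enumeration. This computes an infinite path of $\mathcal K$ from $\D$.
\end{proof}

Call a tracial algebra \emph{computably presented} if it is generated by a sequence of contractions whose $*$-moments are uniformly computable.

\begin{cor}
There is a finitely generated tracial algebra with no trace-preserving embedding into any tracial ultraproduct of computably presented algebras.
\end{cor}

\begin{proof}
Take the algebra generated by a perfect tracial strategy for $G$, with $\epsilon=\frac12$. An embedding would let us lift its PVMs to PVMs in computably presented algebras $\M_i$, with winning probabilities tending to one along the ultrafilter. But $L^2(\M_i)$, with the left and right actions, is a computable system.
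\end{proof}

\section{Algorithmic Entanglement-Assisted Capacity}\label{sec:cap}

We consider classical memoryless channels with finite alphabets, rational probabilities, and an i.i.d.\ state. Each sender receives state information causally, as in \cite{Shannon}. Before each use, the sender applies an instrument with Kraus operators in her own algebra. The instrument may depend on the message, on the state information so far, and on earlier outcomes. Its outcome is the channel input.

With two senders, they hold $\A$ and $\B$, and the receiver is classical. With one sender, she holds $\A$, and the receiver decodes by a measurement in $\B$ that depends on the outputs. Channels built from games appear in \cite{LALS,Mestel}. The benefit of entanglement under causal state information is studied in \cite{YJ}.

\begin{defn}
The \emph{commuting-operator capacity} $C_{\rm co}$ is the supremum of the rates (sum rates, for two senders) achievable with vanishing average error by codes over arbitrary systems. Restricting to $\D$-computable systems defines $C^\D$. Restricting to computable systems defines the \emph{algorithmic capacity} $C_{\rm alg}$.
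\end{defn}

This definition is generous. The system may change with the block length in an uncomputable way, and the vector and measurements are unrestricted. Our upper bounds therefore also hold when an algorithm must specify the whole code.

\begin{thm}\label{th:mac}
For every $\delta>0$ there is a two-sender channel with state information and five output symbols such that
\[
C_{\rm alg}\le\delta,\qquad C_{\rm co}\ge2 .
\]
More precisely, $C^\D\ge2$ if $\D$ has PA degree, and $C^\D\le\delta$ otherwise.
\end{thm}

\begin{proof}
Let $h$ be the binary entropy. Choose $0<\epsilon\le\frac12$ with $h(\epsilon)+2\epsilon\le\delta$, and take $G$ from Theorem \ref{th:main}. The state is a seed of $G$, and each sender sees her own question. Sender $i$ inputs an answer $a_i$ and a bit $u_i$. The output is $(u_0,u_1)$ if the answers win, and an erasure otherwise.

If $\D$ has PA degree, tensor powers of a perfect $\D$-computable system transmit two bits per use without error.

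Otherwise, consider any code over a $\D$-computable system. Fix the messages and all seeds except the $j$-th. What remains is a strategy for $G$, so the $j$-th output is erased with probability at least $1-\epsilon$. Its entropy is at most $h(\epsilon)+2\epsilon$. Subadditivity and Fano's inequality bound the sum rate by $\delta$.
\end{proof}

A separation also occurs with a single sender. We use the conditional entropy of a finite random variable $V$ given a von Neumann algebra,
\[
H(V|\B)=-\sum_vS(\varphi_v,\varphi).
\]
Here $\varphi_v$ are the subnormalized conditional states, $\varphi$ is their sum, and $S$ is Araki's relative entropy. This quantity lies between $0$ and $H(V)$, obeys the chain rule and data processing, and is at least $-\log$ of the best probability of guessing $V$ by a measurement in $\B$ \cite{OP,BFS}.

\begin{thm}\label{th:p2p}
There are a one-sender channel with causal state information, an integer $\ell$ and a constant $\gamma>0$ such that
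\[
C_{\rm alg}\le\ell-\gamma<\ell=C_{\rm co}.
\]
More precisely, $C^\D=\ell$ if $\D$ has PA degree, and $C^\D\le\ell-\gamma$ otherwise.
\end{thm}

\begin{proof}
Take $G$ from Theorem \ref{th:main} with $\epsilon=\frac12$, and pad its answers and read-outs to a common length $\ell$. The state is $x=(i,C)$, where $i$ is a uniform bit and $C$ is player $i$'s question for a uniform seed. The input is a pair $a,u\in\F_2^\ell$. The channel draws $z$ uniformly from $C$. It outputs, with probability $\frac13$ each,
\[
(y,v)=(*,\,u),\qquad(z,\,u+\pi_i(z,a)),\qquad(x,\,u+a).
\]

With a perfect tracial strategy, the sender obtains $a$ from the PVM for $x$. By measuring from the right, the receiver obtains $\pi_i(z,a)$ given $z$, or $a$ given $x$. So $u$ is transmitted without error. If $\D$ has PA degree, Lemma \ref{lem:ce}(b) makes the system $\D$-computable.

For the converse, consider one use. Suppose that Bob, given only $y$, guesses $v$ with probability $1-\eta$, using projective measurements. Let him first apply the measurement for $*$, then the one for $z$ or $x$, and subtract the outcomes. The probability that both guesses are right is $\|\Pi_2\Pi_1\psi\|^2$, where $\Pi_1,\Pi_2$ project on the two events of success. On average it is $1-O(\sqrt\eta)$. So he has a POVM depending only on $z$ that guesses $\pi_i(z,a)$ for both $i$. He also has a POVM depending on $x$ that guesses $a$.

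To play $G$, Alice uses her measurement for $(0,C)$, and Bob uses his guess of $a$ for $(1,C)$. Alice's read-out agrees with Bob's POVM for $z$. This agrees with her read-out for $i=1$, which agrees with the read-out of Bob's guess. By \eqref{eq:chain} they win with probability $1-O(\sqrt\eta)$. Hence there is $\eta_0>0$ such that $\eta\ge\eta_0$ whenever $\omega_\Sy(G)\le\frac12$. Put $\gamma=-\log(1-\eta_0)$.

Take a code of length $n$ over such a system, with a uniform message $M$ of $nR$ bits. Let $K_j$ consist of $M$ and all states, inputs and outputs before time $j$. Conditional on $K_j$, the shared state is a mixture of vector states, and the pair $(X_j,Y_j)$ is fresh. So $H(V_j|K_jY_j\B)\ge\gamma$. Alice's later instruments do not change the state on $\B$, so the later $Y$'s are independent of $(V_j,K_j,Y_j,\B)$. The chain rule and data processing give $H(V^n|MY^n\B)\ge n\gamma$.

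For the same reason, $M$ is independent of $(Y^n,\B)$. Therefore
\begin{align*}
H(M|V^nY^n\B)&=nR+H(V^n|MY^n\B)-H(V^n|Y^n\B)\\
&\ge n(R+\gamma-\ell).
\end{align*}
Data processing and Fano's inequality force $R\le\ell-\gamma$ when the error vanishes. By Theorem \ref{th:main}, this applies to every $\D$-computable system when $\D$ does not have PA degree. For arbitrary systems, the same calculation with $\gamma=0$ gives $C_{\rm co}\le\ell$.
\end{proof}

\section{Conclusion}\label{sec:con}

The question of \cite{OM} has a positive answer for entanglement-assisted capacities in the commuting-operator model. There are finite memoryless channels with state information whose good codes need a system that no algorithm can describe (Theorems \ref{th:mac} and \ref{th:p2p}). The obstruction is a single Bell inequality obeyed by all computable systems, and the oracles that overcome it are exactly those of PA degree (Theorem \ref{th:main}).

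The theorems do not assert that such systems occur in nature, and we have made no attempt to keep the alphabets small. It would be interesting to find a small game with the same property. We also do not know whether the ratio $C_{\rm alg}/C_{\rm co}$ can be arbitrarily small with one sender, as it can with two.

\end{document}
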